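\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Hv}{\mathbf{H}}
\newcommand{\Fv}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}

\title{Window Counting for AoI Minimization in Noise-Free MIMO Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter with $M$ antennas sends status updates of $B$ symbols to $K$
users, each with $N$ antennas. The channel is noise-free, its state is known,
all submatrices of the channel matrix have full rank, and precoding is linear.
Feng and Yang determined the minimum summed average \emph{age of information}
(AoI) for two users, except when $N<B$ and $N<M<2N$. We give a short,
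self-contained proof of their theorem. The converse counts the updates that
are both generated and decoded within a sliding window, and uses the convexity
of the total count in the window length. It needs no structural property of
optimal schemes. The same argument gives the minimum for $N=1$ and any $K$. It
shows that the formula stated by Feng and Yang for $N=1$ and $K>M$ is too large
unless $B=1$ or $M$ divides $K$. For two users with $N<B$ and $N<M<2N$, we
recover their factor-$2$ guarantee and sharpen the factor to $7/5$.
\end{abstract}

\section{Introduction}
The Age of Information (AoI) \cite{KYG} measures how old the freshest update
available to a receiver is. It depends both on how often updates arrive and on
how long each one spends in transit, so a throughput-optimal scheme need not
minimize it. The survey \cite{survey} describes this tension in many queueing
and wireless models.

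For broadcast networks that serve one user per slot, Kadota \emph{et al.}
\cite{Kadota} obtain scheduling policies and lower bounds on the AoI. Li, Li
and Hou \cite{LLH} allow updates of several data units to share a link of fixed
capacity. Feng and Yang \cite{FY} study the noise-free MIMO broadcast channel,
in which precoding lets several users be served at once. Their central result,
\cite[Theorem~2]{FY}, gives the minimum summed average AoI of two users in
closed form, unless $N<B$ and $N<M<2N$. Most of the work lies in the converse.
It reduces to a class of efficient schemes, cuts alternating schemes into
blocks and segments, tabulates the ages on each kind of segment, accounts for
idle slots, and treats non-alternating schemes by exchange arguments. This is
the only earlier proof of these formulas that we know.

Recently, Feng, Gong and Zhang \cite{FGZ} expressed the optimum for arbitrary
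parameters as the minimum cycle mean of a finite graph. They also characterize
the decoding deadlines that can be met, derive structural lower bounds, and
count overlapping windows to bound the rate of minimum-duration deliveries. The
last of these is the closest earlier idea to the one used here.

In this work, we count the updates in windows of \emph{all} lengths and read
off the AoI from these counts. The contributions are as follows.

First, we prove \cite[Theorem~2]{FY} in full. A user's age exceeds $\ell$
exactly when the last $\ell$ slots contain no complete update for that user.
The number of pairs consisting of an update and a window that contains it is a
convex function of the window length. Hence a capacity bound at one length
controls all shorter lengths at once. This settles every multi-slot case but
one, and the last case needs only one more pigeonhole argument. No scheme is
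ever normalized, decomposed or rearranged.

Second, we determine the minimum for single-antenna users. The formula in
\cite[Theorem~1(ii)]{FY} is false in general: for $K=3$ and $M=B=2$ it gives
$19/2$, whereas $9$ is achievable. We prove the correct formula, which agrees
with theirs exactly when $B=1$ or $M$ divides $K$.

Finally, we reprove \cite[Theorem~3]{FY}, which concerns two users with
$N<M<2N$, and show for $N<B$ that a simple scheme is within a factor $7/5$ of
the optimum.

Several ingredients are not new. The two-user achievable schemes are those of
\cite{FY}. Our dimension count, Lemma~\ref{lem:dof}, is a form of the
degree-of-freedom constraint in \cite{FY} and a special case of the necessity
part of \cite[Theorem~3.1]{FGZ}. Evenly spaced schedules are classical
\cite{Hajek} and have been used for AoI \cite{LLH}. The convexity of our window
count is analogous to the concavity of the mean working-set size \cite{DS}. We
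know the structural bounds in \cite[Section~6]{FGZ} only through that paper's
own summary of them. They may overlap with our single-antenna formula, for
which we claim no priority. No proof below relies on a cited result.

\emph{Notation:} We write $[m:n]$ for the set of integers from $m$ to $n$, and
$x^+$ for $\max\{x,0\}$.

\section{Problem Formulation}
We use the $(K,M,N,B)$ system of \cite{FY}. At the start of each slot
$t=1,2,\ldots$, source $k\in[1:K]$ generates an update for user $k$, consisting
of $B$ symbols from a finite field $\Fv$. The transmitter sends
$\xv_t\in\Fv^M$, and user $k$ observes
\begin{align}
\yv_t^{(k)}=\Hv_t^{(k)}\xv_t\in\Fv^N .
\end{align}
The $KN\times M$ matrix obtained by stacking the $\Hv_t^{(k)}$ is known at the
start of slot $t$, and almost surely all of its submatrices have full rank. The
vector $\xv_t$ is a linear function of the updates generated in slots $[1:t]$.
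Its coefficients may depend on the channel history and on a random seed, but
not on the contents of the updates. User $k$ decodes an update of source $k$ as
soon as its observations determine that update.

The AoI of user $k$ at the end of slot $t$ is $\delta_t^{(k)}=t-g+1$, where $g$
is the generation slot of the freshest update it has decoded. Before its first
decoding, $\delta_t^{(k)}=\delta_0^{(k)}+t$ for a constant
$\delta_0^{(k)}\geq0$. The summed average AoI is
\begin{align}
\Delta=\sum_{k=1}^K\limsup_{T\to\infty}\frac1T\,
\Eb\Big[\sum_{t=1}^T\delta_t^{(k)}\Big],
\end{align}
and $\Delta^*$ is its infimum over all schemes. Throughout the paper,
\begin{align}
D=\min\{M,N\},\qquad i=\lceil B/D\rceil-1 .
\end{align}

\begin{Definition}[Lifetimes and windows]
An update generated in slot $g$ and first decoded by its user in slot $d$ has
\emph{lifetime} $[g:d]$. A \emph{window} is a set of consecutive slots,
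possibly extending before slot $1$. It \emph{contains} a decoded update if it
includes the lifetime of that update. For $m\geq0$, we let $\nu_m(t)$ be the
number of updates, for all users together, contained in the window of $i+m$
slots ending at $t$.
\end{Definition}

Two elementary facts connect windows with the AoI. The first is
\begin{align}
\sum_{k=1}^K\delta_t^{(k)}=\sum_{\ell\geq0}\#\{k:\delta_t^{(k)}>\ell\}.
\label{eq:tail}
\end{align}
The second is that, for $\ell<t$, we have $\delta_t^{(k)}>\ell$ if and only if
the window of $\ell$ slots ending at $t$ contains no update for user $k$.

\section{Main Results}
\begin{Theorem}\label{thm:1}
Consider a $(K,M,1,B)$ system.
\begin{itemize}
\item[(i)] If $K\leq M$, then $\Delta^*=\frac12K(3B-1)$.
\item[(ii)] If $K\geq M$ and $b=KB\bmod M$, then
\begin{align}
\Delta^*=KB+\frac{K^2B}{2M}-\frac K2+\frac{b(M-b)}{2MB}.\label{eq:single}
\end{align}
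\end{itemize}
\end{Theorem}

For the two-user systems with $B>D$, we have $i\geq1$, and we set
\begin{align}
r=B-iD\in[1:D],\quad j=\lfloor D/r\rfloor,\quad P=ij+1 .
\end{align}
Thus $j=\lfloor 1/(B/D-i)\rfloor$, as in \cite{FY}. The inequalities
$jr\leq D<(j+1)r$ can be rewritten as
\begin{align}
\frac jP\leq\frac DB<\frac{j+1}{P+i}.\label{eq:range}
\end{align}

\begin{Theorem}[{\cite[Theorem~2]{FY}}]\label{thm:2}
Consider a $(2,M,N,B)$ system.
\begin{itemize}
\item[(i)] If $N\geq B$ and $M\geq2B$, then $\Delta^*=2$.
\item[(ii)] If $N\geq B$ and $B\leq M<2B$, then $\Delta^*=3$.
\item[(iii)] If $N\geq M$ and $B>M$, then
$\Delta^*=4i+1+\frac{2i+1}{ij+1}$ for $j\geq2$, and $\Delta^*=4i+3$ for $j=1$.
\item[(iv)] If $M\geq2N$ and $B>N$, then $\Delta^*=3i+1+\frac{i+1}{ij+1}$.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{thm:3}
Consider a $(2,M,N,B)$ system with $N\leq B$ and $N<M<2N$, and let
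$\Delta_{\mathsf{LB}}=\lceil2B/N\rceil$. Then
$\Delta^*\geq\Delta_{\mathsf{LB}}$, and some scheme has
$\Delta\leq2\Delta_{\mathsf{LB}}$. If $N<B$, the same scheme has
$\Delta\leq\frac75\Delta^*$.
\end{Theorem}

The bound $\Delta_{\mathsf{LB}}$ is the one in \cite[Theorem~3]{FY}, written in
another form. The minima in Theorems~\ref{thm:1} and~\ref{thm:2} are attained.
All of them turn out to be values of the function
\begin{align}
\Phi_K(\lambda)=K(i+1)+\sum_{m\geq1}(K-\lambda m)^+,\qquad\lambda>0,
\end{align}
where $\lambda$ is the number of updates delivered per slot.

\begin{remark}[Correction to {\cite[Theorem~1(ii)]{FY}}]
For $K=pM+q$ with $p\geq1$ and $q\in[0:M-1]$, the minimum is stated there to be
$\frac12pM(pB+2B-1)+\frac12q(2pB+3B-1)$. This is $19/2$ for the $(3,2,1,2)$
system. Suppose, however, that we start one update in every slot, cycle through
the three users, and send each update in two consecutive slots. Two users are
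served per slot, and after a transient the ages are always $2,3,4$ in some
order. Hence $\Delta=9$.

In general, let $h(x)=\bar x(M-\bar x)$, where $\bar x=x\bmod M$. The stated
value exceeds \eqref{eq:single} by $(B^2h(q)-h(Bq))/(2MB)$. The function $h$ is
subadditive, since $h(x)+h(y)-h(x+y)$ equals either $2\bar x\bar y$ or
$2(M-\bar x)(M-\bar y)$. Thus $h(Bq)\leq Bh(q)$, and the excess is positive
unless $B=1$ or $q=0$. In those two cases it is zero.
\end{remark}

Sections~\ref{sec:ach1} and~\ref{sec:ach2} give the achievable schemes for
Theorems~\ref{thm:1} and~\ref{thm:2}, and Sections~\ref{sec:con1}
and~\ref{sec:con2} give the converses. Theorem~\ref{thm:3} is proved in
Section~\ref{sec:thm3}.

\section{Achievable Schemes for Theorem~\ref{thm:1}}\label{sec:ach1}
In one slot, the transmitter can deliver any $n_k$ available symbols to each
user $k$, provided that $n_k\leq N$ and $\sum_kn_k\leq M$. Indeed, choose $n_k$
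rows of each $\Hv_t^{(k)}$. Together they form a matrix of full row rank, and
we precode with a right inverse of it. A scheme is therefore specified by how
many symbols of each update are sent in each slot. We count only the scheduled
deliveries, since further decoding could only lower the AoI.

\subsection{Staggered Updating}
\begin{Definition}[Staggered updating]
Let $\lambda\in(0,K]$ be rational. A scheme is \emph{staggered with rate
$\lambda$} if the updates it delivers are indexed by $n=0,1,\ldots$, and update
$n$ is intended for user $(n\bmod K)+1$ and has lifetime $[g_n:g_n+i]$, where
$g_n=\lfloor n/\lambda\rfloor+1$.
\end{Definition}

\begin{Lemma}\label{lem:stag}
A staggered scheme with rate $\lambda$ has $\Delta=\Phi_K(\lambda)$.
\end{Lemma}
\begin{proof}
Let $L=\lceil K/\lambda\rceil$, $t>i+L$ and $m\in[1:L]$. The window of $i+m$
slots ending at $t$ contains update $n$ exactly when
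$\lambda(t-i-m)\leq n<\lambda(t-i)$. Hence
\[
\nu_m(t)=\lceil\lambda(t-i)\rceil-\lceil\lambda(t-i-m)\rceil .
\]
This is either $\lfloor\lambda m\rfloor$ or $\lceil\lambda m\rceil$, and its
time average is $\lambda m$. The indices of these updates are consecutive, so
exactly $(K-\nu_m(t))^+$ users have no update in the window. For $m=L$ this
number is zero. Windows of at most $i$ slots contain no update, so
\eqref{eq:tail} gives
\[
\sum_{k=1}^K\delta_t^{(k)}=K(i+1)+\sum_{m=1}^L(K-\nu_m(t))^+ .
\]
The function $x\mapsto(K-x)^+$ is affine between consecutive integers.
Therefore the $m$-th term has time average $(K-\lambda m)^+$. Each user's age
is eventually periodic, so the individual time averages exist and add up to
$\Phi_K(\lambda)$.
\end{proof}

\subsection{Achievable Scheme for $(K,M,1,B)$ Systems}
Here $i=B-1$. Take $\lambda=\min\{K,M\}/B$, and send one symbol of update $n$
in each slot of $[g_n:g_n+i]$. The updates served in slot $t$ are those with
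$\lambda(t-B)\leq n<\lambda t$. They have at most $\lambda B=\min\{K,M\}$
consecutive indices, so they belong to at most $M$ users, one update each. The
scheme is thus feasible and achieves $\Phi_K(\lambda)$.

If $K\leq M$, then $\Phi_K(K/B)=KB+\frac12K(B-1)$, which is the value in
Theorem~\ref{thm:1}(i). If $K\geq M$, write $KB=aM+b$. Then
\[
\Phi_K(M/B)=KB+\frac1B\sum_{m=1}^a\big((a-m)M+b\big),
\]
and substituting $a=(KB-b)/M$ gives \eqref{eq:single}.

\section{Achievable Schemes for Theorem~\ref{thm:2}}\label{sec:ach2}
In case (i), send both fresh updates in every slot, so that both ages equal
$1$. In case (ii), send one fresh update per slot to the two users in turn, so
that the ages are $1$ and $2$. The other two cases use the frames of \cite{FY}.

\begin{Lemma}\label{lem:frame}
Let $B>D$. Updates with lifetimes $[g_n:g_n+i]$, where
$g_n=\lfloor nP/j\rfloor+1$, can all be sent using at most $D$ symbols per slot
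in total.
\end{Lemma}
\begin{proof}
The pattern repeats in frames of $P$ slots. Within a frame, update
$s\in[0:j-1]$ occupies the slots $[si+1:(s+1)i+1]$. Send $D-sr$ of its symbols
in the first of these slots, $D$ in each of the next $i-1$, and $(s+1)r$ in the
last. These numbers lie in $[0:D]$ because $jr\leq D$, and their sum is
$iD+r=B$. The slot shared by updates $s$ and $s+1$ carries
$(s+1)r+D-(s+1)r=D$ symbols.
\end{proof}

\subsection{Achievable Scheme for Case (iii)}\label{sec:ach-iii}
Here $D=M\leq N$. Address the updates of Lemma~\ref{lem:frame} to the two users
in turn. This is a feasible staggered scheme with rate $j/P$, so it achieves
$\Phi_2(j/P)$. The positive terms in the sum are those with $m<2i+2/j$. If
$j\geq2$, then using $ij/P=1-1/P$ we obtain
\begin{align}
\Phi_2(j/P)&=2(i+1)+4i-\frac jP\,i(2i+1)\nonumber\\
&=4i+1+\frac{2i+1}{P}.\label{eq:iii}
\end{align}
If $j=1$, then $P=i+1$, and
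\begin{align}
\Phi_2(1/P)=2(i+1)+2(2i+1)-(2i+1)=4i+3 .
\end{align}

\subsection{Achievable Scheme for Case (iv)}
Here $D=N$ and $2D\leq M$, so each user can receive its own copy of the
schedule in Lemma~\ref{lem:frame}. Applying Lemma~\ref{lem:stag} with $K=1$ to
each user gives $\Delta=2\Phi_1(j/P)=\Phi_2(2j/P)$. The positive terms are
those with $m\leq i$, and so
\begin{align}
\Phi_2(2j/P)&=2(i+1)+2i-\frac jP\,i(i+1)\nonumber\\
&=3i+1+\frac{i+1}{P}.\label{eq:iv}
\end{align}

\section{Converse of Theorem~\ref{thm:1}}\label{sec:con1}
We first prove a lower bound for all $(K,M,N,B)$ systems. Fix an arbitrary
scheme and a realization of the channel and the random seed. By linearity, the
lifetimes are then fixed and do not depend on the contents of the updates.

\subsection{Counting Updates in Windows}
\begin{Lemma}\label{lem:dof}
A window of $\ell$ slots contains at most $M\ell/B$ updates, and at most
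$D\ell/B$ updates for any one user. In particular, every lifetime has at least
$i+1$ slots.
\end{Lemma}
\begin{proof}
Take $n$ updates contained in the window, and set all other updates to zero.
The signals before the window are then zero. The $n$ updates are decoded by the
end of the window, so their $nB$ symbols are determined by the $M\ell$ symbols
transmitted in it. Hence $nB\leq M\ell$. If all $n$ updates are for one user,
they are also determined by the $N\ell$ symbols that this user observes in the
window, so $nB\leq N\ell$. For the last claim, take the window to be a
lifetime.
\end{proof}

Fix a horizon $T$, and from now on disregard the updates decoded after slot
$T$. Define
\begin{align}
F(m)=\sum_{t\in\mathbb{Z}}\nu_m(t),\qquad m\geq0 .
\end{align}
Every lifetime lies in $[1:T]$ and has at least $i+1$ slots, so $\nu_m(t)=0$
unless $t\in[1:T+m-1]$. The key observation is the following.

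\begin{Lemma}\label{lem:convex}
The function $F$ is convex, $F(0)=0$, and $F(1)$ is the number of updates whose
lifetime has exactly $i+1$ slots.
\end{Lemma}
\begin{proof}
Let update $u$ have a lifetime of $i+1+e_u$ slots, where $e_u\geq0$. It is
contained in exactly $(m-e_u)^+$ windows of $i+m$ slots. Hence
$F(m)=\sum_u(m-e_u)^+$.
\end{proof}

\begin{Lemma}\label{lem:age}
Let $L\geq0$ be an integer. Suppose that $\sum_{m=1}^LF(m)\leq\alpha T+\beta$,
where $\alpha$ and $\beta$ depend neither on $T$ nor on the realization. Then
$\Delta\geq K(i+1+L)-\alpha$.
\end{Lemma}
\begin{proof}
Let $i+L<t\leq T$, and keep only the terms $\ell\leq i+L$ in \eqref{eq:tail}.
By Lemma~\ref{lem:dof}, the terms with $\ell\leq i$ equal $K$. The term with
$\ell=i+m$ is at least $K-\nu_m(t)$. Summing over $t$ gives
\[
\sum_{t=1}^T\sum_{k=1}^K\delta_t^{(k)}
\geq K(i+1+L)(T-i-L)-\sum_{m=1}^LF(m).
\]
Take expectations, divide by $T$, and let $T\to\infty$. The claim follows
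because a sum of upper limits is at least the upper limit of the sum.
\end{proof}

\begin{Theorem}\label{thm:window}
Let $R\geq1$ and $c\geq K$ be integers. If, in every realization, every window
of $i+R$ slots contains at most $c$ updates, then $\Delta\geq\Phi_K(c/R)$.
\end{Theorem}
\begin{proof}
Let $\lambda=c/R$ and $L=\lfloor K/\lambda\rfloor$. Since $c\geq K$, we have
$L\leq R$. By Lemma~\ref{lem:convex}, for $m\in[1:L]$,
\[
F(m)\leq\frac mR\,F(R)\leq\frac mR\,c\,(T+R)=\lambda m(T+R).
\]
Lemma~\ref{lem:age} now gives
$\Delta\geq K(i+1)+\sum_{m=1}^L(K-\lambda m)=\Phi_K(\lambda)$.
\end{proof}

\subsection{Lower Bound for $(K,M,1,B)$ Systems}
Let $\lambda=\min\{K,M\}/B$. By Lemma~\ref{lem:dof} with $D=1$, a window of
$i+R$ slots contains at most $c_R=\lfloor\lambda(i+R)\rfloor$ updates. For
large $R$ we have $c_R\geq K$, so Theorem~\ref{thm:window} gives
$\Delta\geq\Phi_K(c_R/R)$. As $R\to\infty$, we have $c_R/R\to\lambda$. Since
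$\Phi_K$ is continuous, $\Delta\geq\Phi_K(\lambda)$. This matches
Section~\ref{sec:ach1} and proves Theorem~\ref{thm:1}.

\section{Converse of Theorem~\ref{thm:2}}\label{sec:con2}
Every age is at least $1$, which settles case (i). In case (ii), we have
$M<2B$, so a single slot contains at most one update. For $t\geq2$, at most one
user has age $1$, and therefore $\Delta\geq3$.

\subsection{Case (iii) with $j\geq2$, and Case (iv)}\label{sec:con-easy}
By \eqref{eq:range}, we have $D(i+P)<(j+1)B$. Consider a window of $i+P$ slots.

In case (iii), $D=M$, so by Lemma~\ref{lem:dof} the window contains at most $j$
updates. If $j\geq2$, Theorem~\ref{thm:window} applies with $R=P$ and $c=j$. It
gives $\Delta\geq\Phi_2(j/P)$, which is \eqref{eq:iii}.

In case (iv), the window contains at most $j$ updates for each user.
Theorem~\ref{thm:window} applies with $R=P$ and $c=2j$. It gives
$\Delta\geq\Phi_2(2j/P)$, which is \eqref{eq:iv}. This argument uses only
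$B>D$; it does not need $M\geq2N$.

\subsection{Case (iii) with $j=1$}
Now \eqref{eq:range} gives $B>(i+\frac12)M$. By Lemma~\ref{lem:dof}, windows of
$2i+1$, $3i+1$ and $4i+2$ slots contain at most one, two and three updates,
respectively.

\begin{Lemma}\label{lem:alone}
In case (iii) with $j=1$, every update $u$ whose lifetime has exactly $i+1$
slots is the only update in some window of $3i+1$ slots.
\end{Lemma}
\begin{proof}
The windows of $3i+1$ slots that contain $u$ are $2i+1$ consecutive shifts of
one window. Suppose that each of them contains a second update. This
\emph{partner} is unique, because the window contains at most two updates. The
shifts that contain a given update are consecutive, so the $2i+1$ windows split
into runs according to their partners, and different runs have different
partners.

Any $i+1$ consecutive shifts have only $2i+1$ slots in common, and these cannot
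contain both $u$ and a partner. So each run has at most $i$ windows, and there
are at least three runs. Take the second run, together with the window just
before it and the window just after it. These windows number at most $i+2$, so
they cover at most $4i+2$ consecutive slots. Yet they contain $u$ and three
different partners, a contradiction.
\end{proof}

The sum $F(2i+1)$ ranges over $T+2i$ windows of $3i+1$ slots, each containing
at most two updates. By Lemmas~\ref{lem:convex} and~\ref{lem:alone}, at least
$F(1)$ of these windows contain exactly one. Together with the convexity of
$F$, this gives, for every $m\in[1:2i+1]$,
\begin{align*}
F(m)+F(2i+2-m)&\leq F(1)+F(2i+1)\\
&\leq2(T+2i).
\end{align*}
Summing over $m$ yields $\sum_{m=1}^{2i+1}F(m)\leq(2i+1)(T+2i)$.
Lemma~\ref{lem:age} with $L=2i+1$ then gives
\[
\Delta\geq2(3i+2)-(2i+1)=4i+3 .
\]
This completes the proof of Theorem~\ref{thm:2}.

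\section{Proof of Theorem~\ref{thm:3}}\label{sec:thm3}
Here $D=N$. By Lemma~\ref{lem:dof}, each age is eventually at least
$\lceil B/N\rceil$, so
$\Delta^*\geq2\lceil B/N\rceil\geq\Delta_{\mathsf{LB}}$. If $B=N$, sending one
fresh update per slot to the users in turn gives
$\Delta=3\leq2\Delta_{\mathsf{LB}}$.

Now let $B>N$. Use only $N$ transmit antennas, and run the scheme of
Section~\ref{sec:ach-iii}. We have
$\Delta_{\mathsf{LB}}=2i+\lceil2r/N\rceil$. Section~\ref{sec:con-easy} also
gives $\Delta^*\geq3i+1+(i+1)/P$.

If $j=1$, then $2r>N$ and $\Delta_{\mathsf{LB}}=2i+2$. The scheme has
$\Delta=4i+3\leq2\Delta_{\mathsf{LB}}$. Moreover $\Delta^*\geq3i+2$, so
$7\Delta^*-5\Delta\geq i-1\geq0$.

If $j\geq2$, then $\Delta_{\mathsf{LB}}=2i+1$ and $P\geq2i+1$. By
\eqref{eq:iii}, the scheme has $\Delta\leq4i+2=2\Delta_{\mathsf{LB}}$. Moreover,
\[
7\Delta^*-5\Delta\geq i+2-\frac{3i-2}{P}>0 .
\]
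This proves Theorem~\ref{thm:3}.

\section{Conclusions and Discussions}
For the noise-free channel with linear precoding, the two-user formulas of
\cite{FY} and the corrected single-antenna formula are all values of one
function, $\Phi_K$. Evenly spaced updates attain these values, and the
convexity of a window count shows that no scheme does better. Idle slots,
abandoned updates and deliveries out of order need no separate treatment,
because the count depends only on lifetimes. We do not obtain a closed form for
two users with $N<B$ and $N<M<2N$. In that range, the optimum can be computed
by the method of \cite{FGZ}.

\end{document}
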